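\documentclass[10pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ji}{J_{\mathrm{info}}}
\newcommand{\Jc}{J_{\mathrm{chan}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Quasistationary Exit Rates and Ergodic Control\\ with Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
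\maketitle

\begin{abstract}
The quasistationary exit rate $\lambda$ of a diffusion from a bounded domain is also the least average control energy that keeps the process in the domain forever. We study the exit rate and the energy when the controller receives at most $R$ nats per unit time. Throughout, the domain and coefficients are smooth and the noise is nondegenerate. For driftless Stratonovich equations whose vector fields preserve a common smooth measure, a class containing Brownian motion, we find the optimal exit rate over a white Gaussian channel with feedback and a pathwise constraint on the signal energy. It equals
\[
\max_{0\le\kappa\le1}\ \kappa\Big(\frac{4\lambda}{(1+\kappa)^2}-R\Big).
\]
In this class, confinement at finite average energy is possible exactly when $R>4\lambda$. For Brownian motion the least energy is of order $(R-4\lambda)^{-2}$ near this threshold. For general diffusions, reversible or not, the least energy is $\lambda+\Lambda^2/(4R)+o(1/R)$ as $R\to\infty$, where $\Lambda$ is given explicitly by the principal eigenfunction and the quasistationary distribution.
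\end{abstract}

\section{Introduction}

Let $X$ be a nondegenerate diffusion in $\R^d$ and let $G$ be a smooth bounded domain. Conditioned on not having left $G$, the law of $X(t)$ settles down to the quasistationary distribution (QSD), and the probability of the conditioning event decays like $e^{-\lambda t}$. Budhiraja, Dupuis, Nyquist and Wu \cite{BDNW} describe these objects through two ergodic control problems, one for the generator and one for its adjoint, in which the controller must keep the state in $G$ with probability one; see also \cite{Hol,LL}. In the first problem, $\lambda$ is the smallest long run average of $\frac12|u|^2$ among the controls $u$ that achieve this.

The number $\lambda$ thus answers two questions at opposite extremes. It is the exit rate when nobody observes or steers the process, and it is the energy needed to prevent exit when the state is known exactly at every instant. The second answer presupposes an infinite flow of information, and the optimal feedback is most sensitive to errors near $\partial G$, where it blows up. This paper asks what happens between the extremes, when the controller learns about the process at a finite rate $R$. We prove three results.

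The first two concern Stratonovich equations without drift whose vector fields preserve a common smooth measure (Assumption \ref{ass:inc}). Brownian motion is the basic example. In dimension $d\ge2$ every smooth nondegenerate reversible diffusion can be written in this form, for a suitable choice of the vector fields through which noise and control act. Theorem \ref{thm:exit} gives, for every $R$, the exact optimal exit rate when the state is reported to the controller over a white Gaussian channel of capacity $R$, with feedback and a pathwise bound on the signal energy. The rate depends on the domain and the coefficients only through $\lambda$. It decreases from $\lambda$ at $R=0$ to zero at $R=4\lambda$.

Theorem \ref{thm:crit} shows that beyond $4\lambda$, and only there, the process can be confined forever at a finite average energy $J$. Whatever the means of communication,
\[
\frac{\lambda}{J}+\frac{4\lambda}{R}\le 1 .
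\]
This bound has a simple pole at the threshold, as does the optimal cost in scalar linear quadratic Gaussian control. For Brownian motion we show that the true divergence is faster, of order $(R-4\lambda)^{-2}$. The extra power comes from a boundary layer.

The third result, Theorem \ref{thm:high}, needs no symmetry. For every smooth nondegenerate diffusion it identifies the first correction to the ergodic cost of \cite{BDNW} as $R\to\infty$. The constant is expressed through the eigenfunctions of both the generator and its adjoint. For Brownian motion, the inequality displayed above is sharp to this order exactly when $G$ is convex.

Control under communication constraints has a large literature. For linear systems, the rate or signal power needed for stabilization is determined by the unstable eigenvalues \cite{TM,NE,BMF}, with further reliability requirements over general noisy channels \cite{SM}. The tradeoff between rate and quadratic cost is studied in \cite{TSM,TEM,KH}, and a continuous time version in \cite{NXKD}. For nonlinear systems in discrete time, \cite{ACK} relates the operational rate to a minimization of directed information, and \cite{Kaw} connects data rates with escape rates of hyperbolic sets. The closest work we know is that of Leighton, Betancourt, Emonet, Machta and Abbott \cite{LBEMA}. They bound the information rate needed to maintain a steady state from below by the rate at which the uncontrolled dynamics would raise its entropy, and they study a protocol based on time reversal. Related identities in filtering go back to \cite{MZ}; see also \cite{MN}. For Brownian motion this entropy rate is half the Fisher information, whose minimum over laws on $G$ is $4\lambda$. The value of the threshold is therefore already indicated by that work. What appears to be new is the exit rate below the threshold, and the behavior of the energy above it under an almost sure state constraint.

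All our lower bounds come from one exponential inequality, Lemma \ref{lem:exp}, in which the running cost of the adjoint control problem of \cite{BDNW} plays the role of a rate of volume expansion. The inequality is akin to the fluctuation relations for feedback systems in \cite{SU}, and our use of H\"older's inequality with it resembles Arimoto's strong converse \cite{Ari}. The upper bounds come from explicit strategies.

Section \ref{sec:main} contains the assumptions and the statements. Theorems \ref{thm:exit} and \ref{thm:crit} are proved in Section \ref{sec:proofs}, and Theorem \ref{thm:high} in Section \ref{sec:high}.

\subsection{Notation}

We write $Df$ and $D^2f$ for the gradient and Hessian of a function, and $Dg=(\partial_jg_i)$ for the Jacobian matrix of a vector valued map. The trace norm of a matrix is $\|H\|_*=\tr (H^TH)^{1/2}$. The signed distance to $\partial G$, positive inside $G$, is denoted by $\rho$, and $G_s\doteq\{\rho>-s\}$. Thus $G_s\supset\bar G$ for $s>0$ and $\bar G_s\subset G$ for $s<0$. We abbreviate $\int f\,d\mu$ to $\mu(f)$. For a continuous process $U$, a process is \emph{$U$-predictable} if it agrees $dt\times dP$-a.e.\ with $\gamma(t,U)$ for a functional $\gamma$ that is predictable in the canonical filtration of path space. Logarithms are natural. The letters $C$ and $c$ denote positive finite constants that may change from line to line.

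\section{Assumptions and Main Results}\label{sec:main}

\begin{assumption}\label{ass:basic}
$G\subset\R^d$ is a bounded domain with $\Cc^\infty$ boundary. The maps $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times m}$ are smooth and bounded together with their derivatives, and $a\doteq\sigma\sigma^T$ is uniformly positive definite.
\end{assumption}

This assumption is in force throughout, and $x_0\in G$ is fixed. A \emph{control} consists of a filtered probability space $(\Omega,\Fc,P,\{\Fc_t\})$, an $m$-dimensional $\{\Fc_t\}$-Brownian motion $B$, and a progressively measurable $\R^m$-valued process $u$ with $\int_0^T|u|^2dt<\infty$ a.s.\ for all $T$. The state solves
\begin{equation}\label{eq:state}
dX(t)=b(X(t))\,dt+\sigma(X(t))\big(dB(t)+u(t)\,dt\big),\qquad X(0)=x_0,
\end{equation}
and $\tau$ is its exit time from $G$. The control is \emph{admissible} if $\tau=\infty$ a.s. Its cost is
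\[
J(u)\doteq\limsup_{T\to\infty}\frac1T E\int_0^T\frac12|u(t)|^2dt .
\]
Let $\Lc f=b\cdot Df+\frac12\tr[aD^2f]$, with formal adjoint $\Lc^*$.

The next theorem collects known facts. Parts 1 and 2 follow from \cite[Theorems 2.4 and 2.5]{BDNW}, together with boundary regularity and Hopf's lemma \cite{GT}. Part 3 is the usual perturbation theory of an algebraically simple eigenvalue, applied after mapping $G_s$ onto $G$ by diffeomorphisms that depend smoothly on $s$.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item There are $\lambda>0$ and $\psi,\varphi\in\Cc^\infty(\bar G)$, positive in $G$ and zero on $\partial G$, with $\Lc\psi=-\lambda\psi$ and $\Lc^*\varphi=-\lambda\varphi$. Both are comparable to $\rho$ in $G$. The density of the QSD is proportional to $\varphi$.
\item Let $\mu$ be the probability measure with density proportional to $\varphi\psi$, and set $\Psi\doteq-\log\psi$ and $z\doteq\sigma^TD\Psi$. Then
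\begin{equation}\label{eq:hjb}
\Lc\Psi=\lambda+\tfrac12|z|^2\ \text{ in }G,\qquad \mu\big(\tfrac12|z|^2\big)=\lambda .
\end{equation}
With the feedback $u=-z(X)$, equation \eqref{eq:state} has a unique strong solution, which never leaves $G$. Its cost is $\lambda$, and no admissible control costs less.
\item For smooth $f$, the principal Dirichlet eigenvalue of $-\Lc+kf$ in $G_s$ is $\lambda+k\mu(f)+O(k^2+|s|)$ as $(k,s)\to(0,0)$. The suitably normalized eigenfunction, pulled back to $G$, converges to $\psi$ in $\Cc^2(\bar G)$.
\end{enumerate}
\end{theorem}

We write $\lambda_s,\psi_s,\Psi_s,z_s$ for the objects of parts 1 and 2 with $G$ replaced by $G_s$. Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$ and $V_j\doteq\sigma_j\cdot D$. The following condition is used in Theorems \ref{thm:exit} and \ref{thm:crit}, but not in Theorem \ref{thm:high}.

\begin{assumption}\label{ass:inc}
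There is a smooth function $\varsigma>0$ such that, on $\bar G$,
\[
\dv(\varsigma\sigma_j)=0\quad(1\le j\le m),\qquad \Lc=\frac12\sum_{j=1}^mV_j^2 .
\]
\end{assumption}

Under this assumption $\Lc f=(2\varsigma)^{-1}\dv(\varsigma aDf)$ on $\bar G$, so $\Lc$ is symmetric in $L^2(\varsigma\,dx)$ and $\varphi$ is proportional to $\varsigma\psi$. By the \emph{Brownian case} we mean $m=d$, $b=0$, $\sigma$ the identity matrix and $\varsigma=1$.

\begin{remark}\label{rem:nash}
For $d\ge2$, every operator $(2\varsigma)^{-1}\dv(\varsigma aD\,\cdot)$ with smooth $\varsigma>0$ and smooth positive definite $a$ satisfies Assumption \ref{ass:inc} for some $m$ and some $\sigma$ with $\sigma\sigma^T=a$ on $\bar G$. To see this, note that each positive definite matrix is interior to a cone spanned by finitely many matrices $ee^T$. By compactness and a partition of unity, near $\bar G$ the matrix $\varsigma^2a$ is therefore a finite sum of terms $\alpha ee^T+\alpha'e'e'^T$, with constant orthonormal vectors $e,e'$ and smooth $\alpha,\alpha'>0$. For each term, Nash's embedding theorem \cite{Nash56} gives finitely many smooth functions $h_l$ with
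\[
\sum_l(e'\cdot Dh_l)^2=\alpha,\qquad\sum_l(e\cdot Dh_l)^2=\alpha',\qquad\sum_l(e\cdot Dh_l)(e'\cdot Dh_l)=0 .
\]
The fields $\varsigma^{-1}[(e'\cdot Dh_l)e-(e\cdot Dh_l)e']$ serve as the columns of $\sigma$ near $\bar G$. The problems below depend on $\sigma$ and not only on $a$, since $\sigma$ determines how the control acts.
\end{remark}

\subsection{Two Control Problems with Limited Information}

We limit the information in two ways. The first does not refer to any particular means of communication.

\begin{definition}\label{def:info}
For a control $u$ let $U(t)\doteq\int_0^tu\,ds$. Let $I_T(u)$ be the mutual information between the paths of $B$ and $U$ on $[0,T]$, that is, the relative entropy of their joint law with respect to the product of the marginals. The \emph{information rate} of $u$ is $\limsup_{T\to\infty}I_T(u)/T$.

A \emph{channel strategy} is a control together with $\R^m$-valued processes $W$ and $v$ such that $(B,W)$ is a $2m$-dimensional $\{\Fc_t\}$-Brownian motion, $v$ is progressively measurable with $\int_0^T|v|^2dt<\infty$ a.s.\ for all $T$, and $u$ is $M$-predictable, where
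\[
M(t)\doteq\int_0^tv(s)\,ds+W(t).
\]
Its \emph{power} is $\limsup_{T\to\infty}T^{-1}E\int_0^T\frac12|v|^2dt$.
\end{definition}

In a channel strategy an encoder, who sees the state and the past channel output, sends the signal $v$. The controller sees only the output $M$. With power at most $R$ this channel has capacity $R$ nats per unit time \cite{KZZ}. By Girsanov's theorem the relative entropy of the law of $(B,M)$ on $[0,T]$ with respect to Wiener measure is at most $E\int_0^T\frac12|v|^2dt$. Since Wiener measure is a product measure and $U$ is a function of $M$,
\begin{equation}\label{eq:duncan}
I_T(u)\le E\int_0^T\tfrac12|v|^2dt .
\end{equation}

The first problem is to survive as long as possible. For $R\ge0$ let
\[
p_T(R)\doteq\sup\Big\{P(\tau>T):\ \text{channel strategies with }\int_0^T\tfrac12|v|^2dt\le RT\text{ a.s.}\Big\}.
\]
No constraint is placed on the size of $u$.

\begin{theorem}\label{thm:exit}
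Suppose Assumptions \ref{ass:basic} and \ref{ass:inc} hold, and let
\[
\theta(R)\doteq\max_{0\le\kappa\le1}\ \kappa\Big(\frac{4\lambda}{(1+\kappa)^2}-R\Big).
\]
\begin{enumerate}
\item There is $C<\infty$ such that $p_T(R)\le Ce^{-\theta(R)T}$ for all $R\ge0$ and $T\ge1$.
\item For every $R\ge0$, $\displaystyle\lim_{T\to\infty}-\frac1T\log p_T(R)=\theta(R)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:exit}
\begin{enumerate}
\item The function $\kappa\mapsto\kappa/(1+\kappa)^2$ is strictly concave on $[0,1]$. Hence $\theta=0$ on $[4\lambda,\infty)$, and the graph of $\theta$ over $[0,4\lambda]$ is the curve
\begin{equation}\label{eq:param}
R_\kappa=\frac{4\lambda(1-\kappa)}{(1+\kappa)^3},\qquad\theta(R_\kappa)=\frac{8\lambda\kappa^2}{(1+\kappa)^3},\qquad0\le\kappa\le1 .
\end{equation}
In particular $\theta(R)=\lambda-R+o(R)$ as $R\downarrow0$, and $\theta(R)\sim(4\lambda-R)^2/(32\lambda)$ as $R\uparrow4\lambda$.
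\item The following picture motivates our strategies and is not used in the proofs. Let $K^2=(1-\kappa)/(1+\kappa)$. The strategies imitate the singular control $dU=-K\,dM$ with signal $v=2Kz(X)/(1+\kappa)$. If the resulting diffusion is killed at rate $\frac\kappa2|v|^2$, its generator is
\[
(1+K^2)\big(\Lc-K^2\sigma z\cdot D\big)-\frac{2\kappa K^2}{(1+\kappa)^2}|z|^2 .
\]
By \eqref{eq:hjb}, $\psi^{2\kappa/(1+\kappa)}$ is an eigenfunction of this operator and $\varsigma\psi^{2/(1+\kappa)}$ is one of its formal adjoint, both with eigenvalue $-4\kappa\lambda/(1+\kappa)^2$. As the capacity increases from $0$ to $4\lambda$, the adjoint eigenfunction moves from the density of the QSD to that of $\mu$.
\end{enumerate}
\end{remark}

The second problem is the ergodic control problem of \cite{BDNW} with limited information. Let
\begin{align*}
\Ji(R)&\doteq\inf\{J(u):\ u\text{ admissible, with information rate at most }R\},\\
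\Jc(R)&\doteq\inf\{J(u):\ \text{admissible channel strategies with power at most }R\},
\end{align*}
where $\inf\emptyset=\infty$. By \eqref{eq:duncan}, $\lambda\le\Ji\le\Jc$. We prove lower bounds for $\Ji$ and upper bounds for $\Jc$, so each bound holds for both.

\begin{theorem}\label{thm:crit}
Suppose Assumptions \ref{ass:basic} and \ref{ass:inc} hold.
\begin{enumerate}
\item Every admissible control has information rate at least $4\lambda$, and $\Ji(R)=\infty$ for $R\le4\lambda$.
\item There is $C<\infty$ such that for all $R>4\lambda$,
\[
\frac{\lambda R}{R-4\lambda}\le\Ji(R)\le\Jc(R)\le C+\frac{C}{(R-4\lambda)^2}.
\]
\item In the Brownian case there is $c>0$ such that $\Ji(R)\ge c\,(R-4\lambda)^{-2}$ for all $R>4\lambda$.
\end{enumerate}
\end{theorem}

For general diffusions, consider the $m\times m$ matrix $H\doteq(Dz)\sigma$, whose entries are $H_{ij}=V_jV_i\Psi$. Up to sign, it is the derivative of the optimal feedback in the directions of the noise. Define
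\[
\Lambda\doteq\int_G\|H(x)\|_*\,\mu(dx).
\]
This is finite because $\|H\|_*\le C\psi^{-2}$ and $\varphi\le C\psi$. It is positive because $z$ is not constant and $\sigma$ has rank $d$.

\begin{theorem}\label{thm:high}
Suppose Assumption \ref{ass:basic} holds.
\begin{enumerate}
\item $\displaystyle\lim_{R\to\infty}R\,\big(\Ji(R)-\lambda\big)=\lim_{R\to\infty}R\,\big(\Jc(R)-\lambda\big)=\frac{\Lambda^2}{4}$.
\item In the Brownian case $\Lambda\ge4\lambda$, with equality if and only if $G$ is convex.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 implies that every diffusion satisfying Assumption \ref{ass:basic} can be confined with finite power and finite energy. For Brownian motion in a smooth bounded convex domain, the least energy is $\lambda+4\lambda^2/R+o(1/R)$. We do not determine $\Ji(R)$ exactly at intermediate $R$, nor the threshold or the optimal exit rate when Assumption \ref{ass:inc} fails.
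\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{An exponential inequality}

Let $\varsigma$ be the function in Assumption \ref{ass:inc} when that assumption is being used, and let $\varsigma=1$ otherwise. For $g:\R^d\to\R^m$ define
\[
\Dc g\doteq\varsigma^{-1}\dv(\varsigma\sigma g),\qquad\tilde c\doteq-\varsigma^{-1}\Lc^*\varsigma .
\]
The function $\tilde c$ is the running cost in the adjoint control problem of \cite{BDNW}. Under Assumption \ref{ass:inc} we have on $\bar G$ that $\tilde c=0$, that $\Dc g=0$ for constant $g$, and, by \eqref{eq:hjb}, that
\begin{equation}\label{eq:Dz}
\Dc z_s=2\Lc\Psi_s=2\lambda_s+|z_s|^2\qquad\text{for small }s>0 .
\end{equation}

A \emph{test field} is a finite sum $g(t,x)=\sum_i\gamma_i(t)g_i(x)$, where the $g_i:\R^d\to\R^m$ are smooth with compact support and the coefficients $\gamma_i$ are progressively measurable and a.s.\ locally square integrable. Only the values on $\bar G$ will matter, so the $g_i$ may be any smooth maps on $\bar G$. In particular $u(t)$ is a test field that is constant in $x$. For a control $u$, a test field $g$ and $T\ge1$, set
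\begin{align*}
\Xi_T&\doteq\int_1^Tg(t,X(t))\cdot dB(t)+\int_1^T\Big(\tilde c+\Dc(u+g)-\tfrac12|g|^2\Big)(t,X(t))\,dt,\\
\Xi_T'&\doteq\Xi_T-\int_0^1u\cdot dB-\int_0^1\tfrac12|u|^2dt .
\end{align*}

\begin{lemma}\label{lem:exp}
There is $C<\infty$, depending only on $b,\sigma,\varsigma$ and $G$, with the following property. If on $[0,T]$ the family $(u,(\gamma_i)_i)$ is independent of $B$, then $E[e^{\Xi_T'};\tau>T]\le C$. Under Assumption \ref{ass:inc}, also $E[e^{\Xi_T};\tau>T]\le C$.
\end{lemma}

\begin{proof}
By conditioning we may assume that $u$ and the $\gamma_i$ are deterministic. Let $h=u+g$, and let $E^0$ refer to the uncontrolled diffusion and its driving Brownian motion. Girsanov's theorem and the Markov property give
\begin{equation}\label{eq:girs}
E[e^{\Xi_T};\tau>T]=E^0\Big[e^{\int_0^1u\cdot dB-\frac12\int_0^1|u|^2dt}\,w(X(1));\ \tau>1\Big],
\end{equation}
where
\[
w(x)\doteq E^0\Big[e^{\int_1^Th\cdot dB+\int_1^T(\tilde c+\Dc h-\frac12|h|^2)dt};\ X([1,T])\subset G\ \Big|\ X(1)=x\Big].
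\]
The same formula holds for $\Xi_T'$ without the exponential factor on the right of \eqref{eq:girs}. Under $E^0$ the exponents are continuous in probability with respect to $u$ and $\gamma_i$ in $L^2(0,T)$. By Fatou's lemma we may therefore assume that these are step functions.

On an interval where $h$ does not depend on time, the weighted expectation defining $w$ is given by the Dirichlet semigroup $S_t$ in $G$ of
\[
\Ac=\Lc+\sigma h\cdot D+\tilde c+\Dc h .
\]
The definitions of $\tilde c$ and $\Dc$ give $\Ac^*\varsigma=0$. For $0\le f\in\Cc_c^\infty(G)$ and $n$ the outer normal,
\[
\frac{d}{dt}\int_G\varsigma\,S_tf\,dx=\frac12\int_{\partial G}\varsigma\,n\cdot aD(S_tf)\le0 .
\]
Thus $S_t$ is a contraction of $L^1(G,\varsigma\,dx)$. Composing over the intervals gives $\int_Gw\varsigma\,dx\le\int_G\varsigma\,dx$. The killed uncontrolled process has a bounded density at time $1$, and the first assertion follows.

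For the second assertion we need a bound on the density at time $1$ that is uniform in $u$. This is Nash's argument \cite{Nash58}. Under Assumption \ref{ass:inc} the operator $\sigma u\cdot D$ is antisymmetric in $L^2(\varsigma\,dx)$ for constant $u$. Hence a Dirichlet solution of $\partial_tf_t=(\Lc+\sigma u(t)\cdot D)f_t$, with $u$ any step function, satisfies
\[
\frac{d}{dt}\|f_t\|_2^2=-\int_G|\sigma^TDf_t|^2\varsigma\,dx\le-c\,\|f_t\|_2^{2+4/d}\,\|f_0\|_1^{-4/d}.
\]
Here we used Nash's inequality and the $L^1$ contraction. It follows that $\|f_{1/2}\|_2\le C\|f_0\|_1$. The adjoint evolution has the same form, so the evolution over unit time maps $L^1$ to $L^\infty$ with a norm bounded independently of $u$. The right side of \eqref{eq:girs} is therefore at most $C\int_Gw\varsigma\,dx$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $u$ be admissible, let $T\ge1$, and let $g$ be a test field whose coefficients are $U$-predictable with $E\int_0^T\gamma_i^2dt<\infty$. The following hold with $C$ independent of $u$, $g$ and $T$.
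\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:inc},
$\displaystyle E\int_1^T\big(\Dc g-\tfrac12|g|^2\big)(t,X(t))\,dt\le I_T(u)+C$.
\item[(b)] In general, if $E\int_0^T|u|^2dt<\infty$, then
\[
E\int_1^T\big(\tilde c+\Dc(u+g)-\tfrac12|g|^2\big)(t,X(t))\,dt\le I_T(u)+E\int_0^1\tfrac12|u|^2dt+C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_T$ be the law of $(B,U)$ on $[0,T]$ and let $\tilde P_T$ be the product of its marginals. We may assume $I_T(u)<\infty$, so that $P_T\ll\tilde P_T$. Note that $u$ is $U$-predictable, being the left derivative of $U$ almost everywhere. Under both measures $B$ is a Brownian motion in the canonical filtration.

Construct $X$, $\Xi_T$ and $\Xi_T'$ on path space under $\tilde P_T$. Stochastic integrals are preserved by an absolutely continuous change of measure, and \eqref{eq:state} has pathwise unique solutions. So these functionals are also versions of the corresponding objects under $P_T$. Since $\tau>T$ holds $P_T$-a.s., the variational inequality for relative entropy gives
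\[
E\,\Xi_T\le I_T(u)+\log\tilde E_T[e^{\Xi_T};\tau>T],
\]
and likewise for $\Xi_T'$ in case (b). The stochastic integrals have mean zero under $P_T$. Lemma \ref{lem:exp} applies under $\tilde P_T$ and completes the proof.
\end{proof}

\subsection{A family of strategies}\label{sec:strat}

In this subsection Assumption \ref{ass:inc} holds. Fix $\kappa\in[0,1)$ and put
\[
K\doteq\Big(\frac{1-\kappa}{1+\kappa}\Big)^{1/2},\qquad\alpha_1\doteq\frac{2\kappa}{1+\kappa},\qquad\alpha_2\doteq\frac{2\kappa K}{1+\kappa},\qquad\alpha_3\doteq\frac{2K}{1+\kappa}.
\]
With the notation of \eqref{eq:param},
\begin{equation}\label{eq:alphas}
\alpha_1+K(\alpha_2+\alpha_3)=1+K^2,\qquad\alpha_3^2\lambda=R_\kappa,\qquad(\alpha_1^2+\alpha_2^2)\lambda=\theta(R_\kappa).
\end{equation}

The controller will keep $U$ within a small distance $\delta$ of $-KM$. Let $e^{-\Gamma}$ be the principal Dirichlet eigenfunction of $-\frac12\Delta$ in the ball $\{|\xi|<\delta\}\subset\R^m$, normalized so that $\min\Gamma=\Gamma(0)=0$. Its eigenvalue is $\ell\delta^{-2}$, where $\ell$ depends only on $m$. The controller solves
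\begin{equation}\label{eq:ctrl}
d\xi=-K\,dM-u\,dt,\qquad u=K^2D\Gamma(\xi),\qquad\xi(0)=0 .
\end{equation}
When $M$ is a Brownian motion, Theorem \ref{thm:known}(2) for the ball shows that there is a strong solution with $|\xi|<\delta$ at all times. The same then holds for every signal $v$, because the law of $M$ on a finite interval is absolutely continuous with respect to Wiener measure \cite[Theorem 7.4]{LS}. Thus \eqref{eq:ctrl} defines an $M$-predictable control.

Let $\Phi(\xi,x)$ be the time one map of the equation $\dot x=\sigma(x)\xi$. Let $s\doteq-2\delta\sup_x\|\sigma(x)\|$, take $\delta$ so small that $G_s$ is a smooth domain containing $x_0$, and define
\[
\Oc\doteq\{(x,\xi):|\xi|<\delta,\ \Phi(\xi,x)\in G_s\},\qquad\zeta(x,\xi)\doteq z_s(\Phi(\xi,x)).
\]
If $(x,\xi)\in\Oc$ then $x\in G$. The encoder will send $v=\alpha_3\zeta(X,\xi)$. The next lemma concerns the closed loop after $B$ and $W$ have been given the drifts $-\alpha_1\zeta$ and $\alpha_2\zeta$. For $\kappa=0$ these drifts vanish.

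\begin{lemma}\label{lem:strat}
Let $(\hat B,\hat W)$ be a $2m$-dimensional Brownian motion under $\hat P$. There is $C_1<\infty$ such that for all small $\delta$ the solution of
\begin{align*}
dX&=b(X)\,dt+\sigma(X)\big(d\hat B+(u-\alpha_1\zeta)\,dt\big),\\
d\xi&=-K\big(d\hat W+(\alpha_2+\alpha_3)\zeta\,dt\big)-u\,dt,\qquad u=K^2D\Gamma(\xi),
\end{align*}
started at $(x_0,0)$ never leaves $\Oc$. Moreover, $Z_T\doteq\int_0^T\frac12|\zeta|^2dt$ satisfies $\hat P(Z_T\le(\lambda+C_1\delta)T)\to1$ as $T\to\infty$, and
\[
\limsup_{T\to\infty}\frac{\hat EZ_T}{T}\le\lambda+C_1\delta,\qquad\limsup_{T\to\infty}\frac1T\hat E\int_0^T|u|^2dt\le\frac{C_1}{\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $f(x,\xi)=\psi_s(\Phi(\xi,x))$ and $F=-\log f$. Differentiating $\Phi((1+r)\xi,x)=\Phi(\xi,\Phi(r\xi,x))$ at $r=0$ gives $\xi\cdot D_\xi F=\sigma(x)\xi\cdot D_xF$. Since $\Gamma$ is radial, $u$ is parallel to $\xi$. The two terms containing $u$ therefore cancel in It\^o's formula for $F(X,\xi)$.

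Put $\Ac=\Lc_x+\frac12K^2\Delta_\xi$. For any smooth $h$, at $\xi=0$ and $x\in\bar G$ we have $D_\xi(h\circ\Phi)=\sigma^TDh$ and $\Delta_\xi(h\circ\Phi)=\sum_jV_j^2h=2\Lc h$. By Theorem \ref{thm:known}(3), the $\Cc^2$ norm of $\psi_s$ is bounded uniformly in $\delta$. The chain rule thus gives, uniformly on $\Oc$,
\[
\Ac f=-(1+K^2)\lambda_sf+O(\delta),\qquad\sigma^TD_xf=-f\zeta+O(\delta),\qquad D_\xi f=-f\zeta+O(\delta).
\]
Parts 1 and 3 of the same theorem give $\lambda_s=\lambda+O(\delta)$ and $\psi_s+|D\psi_s|\ge c$, and hence $1/f\le C(1+|\zeta|)$, with constants independent of $\delta$. So $\sigma^TD_xF$ and $D_\xi F$ both equal $\zeta+O(\delta)(1+|\zeta|)$, and
\[
\Ac F=-\frac{\Ac f}{f}+\frac12|\sigma^TD_xF|^2+\frac{K^2}{2}|D_\xi F|^2=(1+K^2)\big(\lambda+\tfrac12|\zeta|^2\big)+O(\delta)(1+|\zeta|^2).
\]
Using the first identity in \eqref{eq:alphas} we obtain, up to the exit time from $\Oc$,
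\begin{equation}\label{eq:dF}
dF=\Big[(1+K^2)\big(\lambda-\tfrac12|\zeta|^2\big)+O(\delta)(1+|\zeta|^2)\Big]dt+dN,
\end{equation}
where $N$ is a local martingale with $d\langle N\rangle\le C(1+|\zeta|^2)dt$. Next, $\frac12\Delta\Gamma=\ell\delta^{-2}+\frac12|D\Gamma|^2$, so the drift of $\Gamma(\xi)$ is
\begin{equation}\label{eq:dGamma}
\frac{K^2\ell}{\delta^2}-\frac{K^2}{2}|D\Gamma|^2-K(\alpha_2+\alpha_3)\zeta\cdot D\Gamma\le\frac{K^2\ell}{\delta^2}-\frac{|u|^2}{4K^2}+C|\zeta|^2 .
\end{equation}

Let $\tau_n$ be the exit times from a sequence of compact sets exhausting $\Oc$. Both $F$ and $\Gamma$ are bounded below. Taking expectations at time $T\wedge\tau_n$ in \eqref{eq:dF} bounds the expectations of $F$ and $Z$ at that time uniformly in $n$. Then \eqref{eq:dGamma} does the same for $\Gamma$. Since $F+\Gamma\to\infty$ at $\partial\Oc$, it follows that $\tau_n\to\infty$ a.s. Letting $n\to\infty$ in the same inequalities gives the two bounds on expectations. Finally $\hat EN_T^2=O(T)$, so $N_T/T\to0$ in probability, and \eqref{eq:dF} gives the bound on $Z_T$ in probability.
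\end{proof}

\subsection{Proof of Theorem \ref{thm:exit}}

For part 1, consider a channel strategy with $\int_0^T\frac12|v|^2dt\le RT$. Fix $\kappa\in(0,1]$ and a small $s>0$, and set
\[
g\doteq\frac{2z_s}{1+\kappa},\qquad S\doteq\int_1^Tg(X)\cdot dB-\int_0^Tv\cdot dW,\qquad Q\doteq\int_1^T|g(X)|^2dt+\int_0^T|v|^2dt .
\]
Define
\[
N_1\doteq\exp\Big(S-\tfrac12Q+\int_1^T\Dc g(X)\,dt\Big)1_{\{\tau>T\}},\qquad N_2\doteq\exp\big(-\kappa S-\tfrac12\kappa^2Q\big).
\]
Then $EN_2\le1$. By Novikov's criterion, $\exp(-\int_0^Tv\cdot dW-\frac12\int_0^T|v|^2dt)$ is the density of a probability measure $\tilde P$ under which $(B,M)$ is a Brownian motion on $[0,T]$. Under $\tilde P$ the control $u$ is independent of $B$, so Lemma \ref{lem:exp} gives $EN_1=\tilde E[e^{\Xi_T};\tau>T]\le C$.

Let $p=\kappa/(1+\kappa)$. The terms with $S$ cancel in $N_1^pN_2^{1-p}$, and H\"older's inequality yields
\[
E\Big[\exp\Big(\int_1^T\big(p\,\Dc g-\tfrac\kappa2|g|^2\big)(X)\,dt-\frac\kappa2\int_0^T|v|^2dt\Big);\ \tau>T\Big]=E\big[N_1^pN_2^{1-p}\big]\le C^p .
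\]
By \eqref{eq:Dz}, the function $p\,\Dc g-\frac\kappa2|g|^2$ equals the constant $4\kappa\lambda_s/(1+\kappa)^2$ on $G$. Hence
\[
P(\tau>T)\le C^p\exp\Big(\kappa RT-\frac{4\kappa\lambda_s}{(1+\kappa)^2}(T-1)\Big).
\]
The constant $C$ does not depend on $s$. Letting $s\to0$ and optimizing over $\kappa$ proves part 1, the case $\kappa=0$ being trivial.

For part 2 we need the matching lower bound on $p_T(R)$. If $R=0$, take $u=v=0$. Then $P(\tau>T)\ge e^{-\lambda T}\psi(x_0)/\max\psi$, and $\theta(0)=\lambda$.

Let $R>0$. Choose $\kappa\in[0,1)$ with $R_\kappa<R$, and then $\delta$ so small that $\alpha_3^2(\lambda+C_1\delta)<R$. Use the controller \eqref{eq:ctrl}. The encoder sends $v=\alpha_3\zeta(X,\xi)$ until $(X,\xi)$ leaves $\Oc$ or $\int_0^t\frac12|v|^2$ reaches $RT$, and sends $0$ afterwards. This is a channel strategy that obeys the energy constraint. Let $\Omega_T$ be the event that $(X,\xi)$ stays in $\Oc$ on $[0,T]$ and $Z_T\le(\lambda+C_1\delta)T$. On $\Omega_T$ the encoder is not switched off and $\tau>T$. Girsanov's theorem, applied up to exit from compact subsets of $\Oc$, compares this system with the one in Lemma \ref{lem:strat}:
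\[
P(\Omega_T)=\hat E\Big[\exp\Big(\int_0^T\zeta\cdot(\alpha_1d\hat B-\alpha_2d\hat W)-(\alpha_1^2+\alpha_2^2)Z_T\Big);\ \Omega_T\Big].
\]
By that lemma $\hat P(\Omega_T)\to1$, and the stochastic integral has variance $O(T)$. Therefore
\[
\liminf_{T\to\infty}\frac1T\log p_T(R)\ge-(\alpha_1^2+\alpha_2^2)(\lambda+C_1\delta).
\]
As $\delta\to0$ the right side tends to $-\theta(R_\kappa)$, by \eqref{eq:alphas}. If $R>4\lambda$ take $\kappa=0$. Otherwise let $R_\kappa\uparrow R$ and use the continuity of $\theta$. \qed

\subsection{Proof of Theorem \ref{thm:crit}}

\emph{Parts 1 and 2.} Let $u$ be admissible and let $s>0$ be small. Lemma \ref{lem:info}(a) with $g=2z_s$ and \eqref{eq:Dz} give $I_T(u)\ge4\lambda_s(T-1)-C$. So the information rate is at least $4\lambda$.

Suppose in addition that $J(u)<\infty$ and that the information rate is at most $R$. For $k>0$ put $\nu=1+2k$ and apply Lemma \ref{lem:info}(a) with $g=(u+\nu z_s)/k$. This gives
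\[
k^2\big(I_T(u)+C\big)\ge E\int_1^T\Big[k\nu\big(2\lambda_s+|z_s|^2\big)-\tfrac12|u+\nu z_s|^2\Big]dt .
\]
Since $\Psi_s$ is smooth on $\bar G$, It\^o's formula and \eqref{eq:hjb} show that $E\int_1^T(\lambda_s+\frac12|z_s|^2+u\cdot z_s)\,dt$ is bounded in $T$. Adding $\nu$ times this integrand to the one above gives $\nu^2\lambda_s-\frac12|u|^2$. Dividing by $T$, and letting $T\to\infty$ and then $s\to0$, we get
\[
J(u)+k^2R\ge(1+2k)^2\lambda\qquad\text{for all }k>0 .
\]
For $R\le4\lambda$ this fails when $k$ is large, which completes part 1. For $R>4\lambda$, the choice $k=2\lambda/(R-4\lambda)$ gives the lower bound in part 2.

For the upper bound take $\kappa=0$ in Lemma \ref{lem:strat}, so that $\alpha_1=\alpha_2=0$ and $\alpha_3=2$. The lemma then describes an admissible channel strategy with power at most $4(\lambda+C_1\delta)$ and cost at most $C_1\delta^{-2}$. When $R-4\lambda$ is small, take $\delta=(R-4\lambda)/(4C_1)$. For larger $R$ use that $\Jc$ is nonincreasing.

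\medskip
\emph{Part 3.} Let $u$ be admissible with $J(u)<\infty$ and information rate at most $4\lambda+\varepsilon$. Since $J(u)\ge\lambda$, it suffices to prove $J(u)\ge c\varepsilon^{-2}$ for small $\varepsilon$. We first show that the conditional law of the state given the past control is close to $\mu$. The controller therefore can hardly tell when the state is near the boundary. We then show that the corrections needed there must be made a fixed fraction of the time.

\emph{Step 1: the conditional law.} Normalize $\psi$ in $L^2(G)$. For a probability measure $\pi$ on $G$ let
\[
\Ec(\pi)\doteq\sup_{g\in\Cc_c^\infty(\R^d;\R^d)}\int\big(\dv g-\tfrac12|g|^2\big)\,d\pi-4\lambda .
\]
The supremum is the standard dual expression for half the Fisher information of $\pi$, viewed as a measure on $\R^d$. If it is finite, then $\pi=w^2dx$ with $0\le w\in H^1(\R^d)$, and it equals $2\int|Dw|^2dx$. As $w$ vanishes outside $G$, we have $w\in H_0^1(G)$. Write $w=\alpha\psi+w_\perp$ with $\alpha\in[0,1]$ and $w_\perp$ orthogonal to $\psi$. The spectral gap gives $\Ec(\pi)\ge c\|w_\perp\|_{H^1}^2$, and $(1-\alpha)^2\le1-\alpha^2=\|w_\perp\|_2^2$. Thus
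\begin{equation}\label{eq:gap}
\|w-\psi\|_{H^1}^2\le C\,\Ec(\pi).
\end{equation}

Let $\pi_t$ be a $U$-predictable version of the conditional law of $X(t)$ given the path of $U$ on $[0,t]$, and let $\varepsilon_t\doteq E\,\Ec(\pi_t)\ge0$. Take smooth fields $g_1=0,g_2,\dots$ that are dense in $\Cc^1(\bar G;\R^d)$. Apply Lemma \ref{lem:info}(a) to the test field that at time $t$ selects the first maximizer of $\int(\dv g_i-\frac12|g_i|^2)d\pi_t$ among $i\le n$. Letting $n\to\infty$, monotone convergence gives
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\frac1T\int_1^T\varepsilon_t\,dt\le\varepsilon .
\end{equation}
By Hardy's inequality and \eqref{eq:gap}, $\int_{\{0<\rho\le r\}}(w-\psi)^2dx\le Cr^2\Ec(\pi)$. Since $\psi$ is comparable to $\rho$, for a.e.\ $t$,
\begin{equation}\label{eq:layer}
cr^3-Cr^2\varepsilon_t\le P\big(\rho(X(t))\le r\big)\le Cr^3+Cr^2\varepsilon_t .
\end{equation}
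The upper bound holds for all $r>0$ and the lower bound for small $r$.

\emph{Step 2: a layer that moves with the control.} Let $N\ge4$, let $\delta>0$ with $N\delta$ small, and put $t'=t+\delta^2$. Define
\[
\beta\doteq\frac{B(t')-B(t)}{\delta},\qquad\Delta\doteq U(t')-U(t),\qquad Y\doteq X(t)+\delta\beta=X(t')-\Delta .
\]
The vector $\beta$ is standard normal and independent of $X(t)$. Consider the events
\[
\Omega_1\doteq\big\{\rho(X(t))\le\delta,\ \ \beta\cdot D\rho(X(t))\le-3,\ \ |\beta|\le4\big\},\qquad\Omega_2\doteq\{|\Delta|\ge\delta\}.
\]
By \eqref{eq:layer}, $P(\Omega_1)\ge c\delta^3-C\delta^2\varepsilon_t$. On $\Omega_1$, Taylor's formula gives $-4\delta\le\rho(Y)\le-\delta$. Since $X(t')\in G$ and $\rho$ is $1$-Lipschitz, it follows that $\Omega_1\subset\Omega_2$ up to a null set.

Consider the random shells
\[
A\doteq\{x:-N\delta\le\rho(x-\Delta)\le0\},\qquad A'\doteq\{x:-2N\delta\le\rho(x-\Delta)\le-N\delta\}.
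\]
Integrating along the normals of $\partial G+\Delta$, we have for every $w\in H^1(\R^d)$
\[
\int_Aw^2dx\le C\int_{A'}w^2dx+CN^2\delta^2\int_{A\cup A'}|Dw|^2dx,
\]
with $C$ depending only on $G$. Take $w^2$ to be the density of $\pi_{t'}$. The set $A\cup A'$ has volume at most $CN\delta$ and $D\psi$ is bounded, so by \eqref{eq:gap} the last integral is at most $CN\delta+C\Ec(\pi_{t'})$.

The sets $A$ and $A'$ and the event $\Omega_2$ are determined by the path of $U$ on $[0,t']$. Also $\Omega_1\subset\Omega_2\cap\{X(t')\in A\}$. Multiplying by $1_{\Omega_2}$ and taking expectations therefore gives, for a.e.\ $t$,
\begin{equation}\label{eq:shell}
P(\Omega_1)\le CP\big(\rho(Y)\le-N\delta\big)+CN^3\delta^3P(\Omega_2)+CN^2\delta^2\varepsilon_{t'} .
\end{equation}

\emph{Step 3: conclusion.} If $\rho(Y)\le-N\delta$, then $|\beta|\ge N$ and $\rho(X(t))\le\delta|\beta|$. By independence and \eqref{eq:layer},
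\[
P\big(\rho(Y)\le-N\delta\big)\le C\delta^3E\big[|\beta|^3;|\beta|\ge N\big]+C\delta^2\varepsilon_t .
\]
Fix $N$ so large that the first term, inserted in \eqref{eq:shell}, is at most half of the term $c\delta^3$ in the lower bound for $P(\Omega_1)$. Since $P(\Omega_2)\le\delta^{-2}E|\Delta|^2\le E\int_t^{t'}|u|^2ds$, we obtain
\[
1\le\frac C\delta(\varepsilon_t+\varepsilon_{t+\delta^2})+CE\int_t^{t+\delta^2}|u|^2ds
\]
for all small $\delta$ and a.e.\ $t\ge1$. Averaging in $t$ and using \eqref{eq:avg} gives $1\le C_2\varepsilon/\delta+C_2\delta^2J(u)$, where $C_2$ depends only on $G$. The choice $\delta=2C_2\varepsilon$ proves part 3. \qed

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

In this section only Assumption \ref{ass:basic} is used, and $\varsigma=1$. We attach a price $k^2$ to information and expand the resulting optimal cost for small $k$. Write
\[
j_T\doteq\frac1TE\int_0^T\tfrac12|u|^2dt,\qquad r_T\doteq\frac1TE\int_0^T\tfrac12|v|^2dt .
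\]

\begin{lemma}\label{lem:lagr}
For every $\eta>0$ there is $k_0>0$ such that the following hold for $0<k\le k_0$.
\begin{enumerate}
\item[(a)] Every admissible control with $J(u)<\infty$ satisfies $\liminf_{T\to\infty}\big(j_T+k^2I_T(u)/T\big)\ge\lambda+k(\Lambda-\eta)$.
\item[(b)] Some admissible channel strategy satisfies $\limsup_{T\to\infty}\big(j_T+k^2r_T\big)\le\lambda+k(\Lambda+\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
Choose $\Pi\in\Cc_c^\infty(G;\R^{m\times m})$, with operator norm bounded by a constant less than $1$, such that $f\doteq\tr(\Pi H)$ satisfies $\mu(f)\ge\Lambda-\eta/2$. A cutoff of $(H^TH+\epsilon\,\mathrm{Id})^{-1/2}H^T$ with small $\epsilon>0$ will do.

Let $(\hat\lambda,\hat\psi)$ be the principal eigenpair of $-\Lc+kf$ in $G_{k^2}$. Put $\hat\Psi=-\log\hat\psi$, $\hat z=\sigma^TD\hat\Psi$ and $\hat H=(D\hat z)\sigma$. These are smooth on $\bar G$. By Theorem \ref{thm:known}(3), as $k\to0$,
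\begin{equation}\label{eq:pert}
\hat\lambda=\lambda+k\mu(f)+O(k^2),\qquad\sup_G|\tr(\Pi\hat H)-f|\to0 .
\end{equation}
Since $\Lc\hat\Psi=\hat\lambda-kf+\frac12|\hat z|^2$, It\^o's formula gives
\begin{equation}\label{eq:verif}
E\int_1^T\tfrac12|u|^2dt=E\int_1^T\Big(\hat\lambda-kf+\tfrac12|u+\hat z|^2\Big)dt+O(1)\qquad(T\to\infty).
\end{equation}

Take $g=\Pi(x)(u+\hat z(x))/k$. Then $|k\,\Dc g-\tr(\Pi\hat H)|\le C|u+\hat z|$. Because the norm of $\Pi$ is bounded away from $1$, Young's inequality gives
\[
k^2\big(\Dc g-\tfrac12|g|^2\big)\ge k\tr(\Pi\hat H)-\tfrac12|u+\hat z|^2-Ck^2 .
\]
Also $\tilde c+\Dc u\ge-C(1+\frac12|u|^2)$. These constants do not depend on $k$ or $u$. Multiplying Lemma \ref{lem:info}(b) by $k^2$ and combining it with \eqref{eq:verif}, we obtain
\[
\liminf_{T\to\infty}\Big((1+Ck^2)j_T+k^2\frac{I_T(u)}{T}\Big)\ge\hat\lambda-k\sup_G|\tr(\Pi\hat H)-f|-Ck^2 .
\]
Divide by $1+Ck^2$ and use \eqref{eq:pert}.
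\end{proof}

\begin{proof}[Proof of (b)]
The controller runs a copy $Y$ of the optimally controlled diffusion, with the channel output in place of the noise, and applies the feedback computed from that copy:
\begin{equation}\label{eq:model}
dY=\big(b(Y)-\sigma(Y)z(Y)\big)dt+\sigma(Y)\,dM,\qquad Y(0)=x_0,\qquad u=-z(Y).
\end{equation}
As for \eqref{eq:ctrl}, this defines an $M$-predictable control. The encoder will keep $|X-Y|$ below a small multiple of $\psi(X)$. Functions written without an argument are evaluated at $x$.

\emph{Step 1: the encoder.} For $\epsilon>0$ let
\[
A\doteq a^{-1/2}\Big(a^{1/2}\big((Dz)^TDz+\epsilon\psi^{-4}\,\mathrm{Id}\big)a^{1/2}\Big)^{1/2}a^{-1/2},
\]
so that $AaA=(Dz)^TDz+\epsilon\psi^{-4}\,\mathrm{Id}$. Since $\psi z$ and $\psi^2Dz$ are smooth on $\bar G$, the matrix $\psi^2A$ is smooth and positive definite on $\bar G$, and
\begin{equation}\label{eq:bounds}
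|D^iz|\le C\psi^{-1-i},\qquad|D^iA|\le C\psi^{-2-i},\qquad i=0,1,2 .
\end{equation}
As $\epsilon\to0$, $\tr(aA)\to\|(Dz)a^{1/2}\|_*=\|H\|_*$, with domination by $C\psi^{-2}$. We may therefore fix $\epsilon$ with $\mu(\tr(aA)+\epsilon\psi^{-2})\le\Lambda+\eta/2$.

For $x\in G$ and $y\in\R^d$ write $e=x-y$, $\omega=|e|/\psi$ and $q=e\cdot Ae$. Then $q$ is comparable to $\omega^2$. Let $\Oc\doteq\{(x,y):x\in G,\ q<\delta\}$. If $\delta$ is small and $(x,y)\in\Oc$, then the segment from $x$ to $y$ lies in $G$ and $\psi$ varies along it by a factor of at most $2$. By \eqref{eq:bounds} and Taylor's formula,
\begin{align*}
|z(x)-z(y)|^2&=|(Dz)e|^2+O(\omega^3\psi^{-2}),\\
|\sigma(y)^TAe|^2&=|(Dz)e|^2+\epsilon\omega^2\psi^{-2}+O(\omega^3\psi^{-2}),
\end{align*}
with constants independent of $\delta$. Fix $\delta$ so small that on $\Oc$ the second expression exceeds the first by at least $\frac\epsilon2\omega^2\psi^{-2}$. From now on constants may depend on $\epsilon$ and $\delta$, but not on $k$. Define
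\[
\gamma\doteq\frac{1}{1-q/\delta},\qquad\Theta\doteq\frac\delta2\log\gamma,\qquad\bar\omega\doteq\gamma\omega,\qquad v\doteq\frac\gamma k\,\sigma(y)^TAe .
\]
Since $\gamma\ge1$ and $u+z=z(x)-z(y)$, we have on $\Oc$
\begin{equation}\label{eq:margin}
k^2|v|^2\ge|u+z|^2+\tfrac\epsilon2\,\bar\omega^2\psi^{-2},\qquad|u+z|\le C\bar\omega\psi^{-1}.
\end{equation}

\emph{Step 2: the generator applied to $\Theta$.} With this signal, $(X,Y)$ is a diffusion with smooth coefficients in $\Oc$. Write its generator as $\Gc=\Gc_0+\sigma(y)v\cdot D_y$. In $\Gc_0$ the two drifts are $O(\psi^{-1})$ and their difference is $O(\omega)$. The noises of $X$ and $Y$ are independent. Hence \eqref{eq:bounds} gives
\[
\Gc_0q=2\tr(aA)+O(\omega\psi^{-2}),\qquad|D_xq|+|D_yq|\le C\omega\psi^{-1}.
\]
As a function of $q$, $\Theta$ has first derivative $\gamma/2$ and second derivative $\gamma^2/(2\delta)$. Also $\gamma=1+\gamma q/\delta\le1+C\bar\omega^2$, and $D_y\Theta=-\gamma Ae$. It follows that
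\begin{equation}\label{eq:GTheta}
k\,\Gc\Theta\le k\tr(aA)-k^2|v|^2+Ck(\bar\omega+\bar\omega^2)\psi^{-2}.
\end{equation}

\emph{Step 3: a corrector.} We next replace the unbounded term $\tr(aA)$ by its mean. Near $\partial G$ we have $|z|\ge c/\psi$. So for a large constant $N$ the function
\[
f_0\doteq\tr(aA)+\epsilon\psi^{-2}+N\big(\lambda-\tfrac12|z|^2\big)
\]
tends to $-\infty$ at $\partial G$. By \eqref{eq:hjb}, $\mu(f_0)\le\Lambda+\eta/2$. A smooth truncation from below gives $f\in\Cc^\infty(\bar G)$ with $f\ge f_0$ and $\mu(f)\le\Lambda+\eta$.

The function $(\mu(f)-f)\psi$ is orthogonal to $\varphi$. By the Fredholm alternative there is $w\in\Cc^\infty(\bar G)$, zero on $\partial G$, with $(\Lc+\lambda)w=(\mu(f)-f)\psi$. Since $D\psi\ne0$ on $\partial G$, the quotient $\chi\doteq w/\psi$ is smooth on $\bar G$. It satisfies $\Lc\chi-z\cdot\sigma^TD\chi=\mu(f)-f$, and therefore
\begin{equation}\label{eq:Gchi}
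\Gc\chi=\mu(f)-f+(u+z)\cdot\sigma^TD\chi .
\end{equation}
Moreover, by \eqref{eq:hjb},
\begin{equation}\label{eq:GPsi}
\Gc\Psi=\lambda-\tfrac12|u|^2+\tfrac12|u+z|^2=\lambda-\tfrac12|z|^2+z\cdot(u+z).
\end{equation}

\emph{Step 4: verification.} Let $F\doteq\Psi+Nk\Psi+k\chi+k\Theta$. Use the first form of \eqref{eq:GPsi} for $\Psi$ and the second for $Nk\Psi$. Together with \eqref{eq:margin}, \eqref{eq:GTheta}, \eqref{eq:Gchi} and $f\ge f_0$, this gives
\[
\Gc F+\tfrac12|u|^2+\tfrac12k^2|v|^2\le\lambda+k\mu(f)+\psi^{-2}\Big(-\frac\epsilon4\bar\omega^2-k\epsilon+Ck(\bar\omega+\bar\omega^2)\Big).
\]
For small $k$ the last bracket is nonpositive for all $\bar\omega\ge0$. The function $F$ is bounded below and tends to $\infty$ at $\partial\Oc$. Applying It\^o's formula up to exit from compact subsets of $\Oc$, as in Lemma \ref{lem:strat}, shows that $(X,Y)$ never leaves $\Oc$ and that
\[
T\,(j_T+k^2r_T)\le\big(\lambda+k\mu(f)\big)T+F(x_0,x_0)-\inf_\Oc F .
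\]
The strategy is thus admissible, and (b) follows.
\end{proof}

We now prove part 1 of the theorem. Lemma \ref{lem:lagr}(a) gives $\Ji(R)+k^2R\ge\lambda+k(\Lambda-\eta)$ for small $k$. Taking $k=\Lambda/(2R)$, and letting $R\to\infty$ and then $\eta\to0$, we get
\[
\liminf_{R\to\infty}R\,(\Ji(R)-\lambda)\ge\Lambda^2/4 .
\]

For the reverse inequality let $\epsilon\in(0,1)$ and $\eta=\epsilon^2$, and consider the strategy of Lemma \ref{lem:lagr}(b) with $k\le k_0/2$. Apply part (a) of the lemma to it with $k_\pm=(1\pm\epsilon)k$, and use \eqref{eq:duncan}. For all large $T$,
\[
j_T+k^2r_T\le\lambda+k(\Lambda+2\eta),\qquad j_T+k_\pm^2r_T\ge\lambda+k_\pm(\Lambda-2\eta).
\]
Subtracting gives
\[
\frac{\Lambda-6\epsilon}{2+\epsilon}\le k\,r_T\le\frac{\Lambda+4\epsilon}{2-\epsilon},\qquad\text{and hence}\qquad j_T\le\lambda+k\Big(\frac\Lambda2+C\epsilon\Big),
\]
where $C$ depends only on $\Lambda$. For large $R$ take $k=(\Lambda+4\epsilon)/((2-\epsilon)R)$. The strategy then has power at most $R$. Letting $R\to\infty$ and then $\epsilon\to0$ gives $\limsup_{R\to\infty}R\,(\Jc(R)-\lambda)\le\Lambda^2/4$. Since $\Ji\le\Jc$, part 1 follows.

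For part 2, in the Brownian case $H=D^2\Psi$. By \eqref{eq:hjb}, $\tr H=2\lambda+|z|^2$ and $\mu(\tr H)=4\lambda$. A symmetric matrix satisfies $\|H\|_*\ge\tr H$, with equality exactly when it is nonnegative definite. Hence $\Lambda\ge4\lambda$, with equality exactly when $D^2\Psi\ge0$ throughout $G$.

If $G$ is convex, this holds because the principal Dirichlet eigenfunction of the Laplacian in a convex domain is log-concave \cite{BL}. Conversely, suppose $D^2\Psi\ge0$ in $G$ and fix $x\in G$. The set of $y\in G$ for which the segment $[x,y]$ lies in $G$ is open and contains $x$. It is also closed in $G$, because $\Psi\le\max(\Psi(x),\Psi(y))$ on such a segment and the sublevel sets of $\Psi$ are compact. So this set is all of $G$, and $G$ is convex. \qed

\end{document}
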